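\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{algorithm*}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hQ}{\widehat{Q}}

\begin{document}

\title{Global Convergence of Latent Variable Estimation\\ by Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that linear models with independent latent variables can be estimated nonparametrically by matching, from arbitrary starting values. The Wasserstein criterion of Arellano and Bonhomme can have spurious local minima. We prove that, when the factors are bounded, all of these disappear once a fixed amount of Gaussian noise is added to the data and to the predictions. This leads to a version of their algorithm, with fixed endpoints and decreasing noise, that is consistent after $O(N\log N)$ iterations, uniformly over starting values. The factors need not have densities or non-vanishing characteristic functions. When they are ordinary smooth, the algorithm reaches the global minimum of the original criterion, and the latent distributions, up to polynomially small errors. By contrast, we disprove the conjecture of Mallows that his ``deconvolution by simulation'' algorithm is consistent whenever the model is identified.
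\end{abstract}

\section{Introduction}

In this paper we ask whether a matching algorithm started from arbitrary values recovers the distributions of latent variables. The setting is the linear model $Y=AX$, with known loadings and mutually independent factors whose distributions are unspecified. It covers the fixed-effects model of Kotlarski (1967), models of repeated measurements, and permanent-transitory models of income.

Arellano and Bonhomme (2023) estimate these models by choosing pseudo-observations of the factors to minimize a Wasserstein distance between predictions and data. They prove that the global minimizer is consistent. However, the criterion is not convex. They compute their estimator by alternating between an assignment problem and a least squares problem, and they point out that this may stop short of the global minimum. The method they build on, due to Mallows (2007), has no convergence theory either. Consistency is therefore known for an estimator that one does not know how to compute, and unknown for the estimators that are computed. We provide three results on this question.

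Our first result is about the population criterion. Add Gaussian noise of standard deviation $b$ to both data and predictions. We show that there is a finite $b_0$, which depends only on the loadings and on a bound on the supports, with the following property. For $b\geq b_0$, mixing any candidate distributions with the true ones, with weight $t$ on the latter, multiplies the Wasserstein distance by at most $1-t/4$. The truth is then the only local minimum. The statement is exact and global. A single noise level works for the whole infinite-dimensional model.

Our second result is about the algorithm. We keep the two steps of Arellano and Bonhomme. We hold the two extreme pseudo-observations of each factor fixed, and we start with added noise that is then removed in stages. The output is consistent from every starting value, for all bounded factor distributions. Under the usual polynomial lower bound on characteristic functions, both the estimation error and the optimization error for the original criterion decrease like a power of the sample size.

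Our third result is negative. Mallows' algorithm is a Markov chain. On the basis of his experiments, he conjectured that its stationary distribution converges to the latent distribution whenever the latter is identified (Mallows, 2007, Section 4). We exhibit an open set of identified models in which every stationary distribution gives exponentially small probability to a neighborhood of the truth.

Our analysis is related to several literatures. Fourier estimators of factor models are available in closed form (Li and Vuong, 1998; Bonhomme and Robin, 2010), and one of them could serve as a starting value. Our results show that matching needs no such input, although our proofs use the identity for second derivatives of log-characteristic functions on which Bonhomme and Robin rely. In deconvolution with a known error distribution the model is linear in the unknown measure, and Rigollet and Weed (2019) obtain a convex relaxation. Related minimum distance estimators for that case are studied by Balabdaoui \textit{et al.}\ (2021) and Vashistha \textit{et al.}\ (2026). With several unknown factors the model is multilinear, and this route to convexity is closed.

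Removing a smoothing gradually is a classical heuristic (Blake and Zisserman, 1987). Added noise is used to train generative models (Arjovsky and Bottou, 2017), and Mallows lists small Gaussian perturbations among the variants of his method. Goldfeld and Greenewald (2020) study smoothed Wasserstein distances. Chen and Niles-Weed (2022) show that, for two fixed distributions and diverging noise, these distances are governed by the first moment that differs. Katsevich and Bandeira (2023) and Fan \textit{et al.}\ (2023) use similar expansions to analyze likelihoods of Gaussian mixtures. The new step here is a bound that controls moments of all orders at once, at a fixed noise level. It yields a global form of the tangential cone condition, which is usually imposed as a local assumption in nonlinear inverse problems (Hanke \textit{et al.}, 1995). The passage from this bound to an iteration count is in the spirit of work on hidden convexity (Fatkhullin \textit{et al.}, 2023).

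Section \ref{sec_model} sets up the model and the matching estimator. We study the population criterion in Section \ref{sec_pop}, computation and consistency in Section \ref{sec_comp}, and Mallows' algorithm in Section \ref{sec_mallows}. Section \ref{sec_conc} concludes. All proofs are in the appendix.

\section{Independent factor models and matching\label{sec_model}}

Let $Y=AX=\sum_{k=1}^KA_kX_k$, where $Y\in\R^T$, $K\geq2$, the matrix $A$ is known, and $X_1,...,X_K$ are mutually independent. Let $\cM$ be the set of tuples $\mu=(\mu_1,...,\mu_K)$ of mean-zero distributions on $[-1,1]$. We write $P_\mu$ for the distribution of $AX$ when $X_k\sim\mu_k$, and $\mu^0$ for the true tuple. The quadratic Wasserstein distance is $W_2$, and we measure estimation error by:
$$\Delta(\mu)=\max_k\,W_2(\mu_k,\mu_k^0).$$
This is the largest $L^2$ distance between estimated and true quantile functions.

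\begin{assumption}\label{ass1}$\quad$

$(i)$ (Support) $\mu^0\in\cM$.

$(ii)$ (Identification) The columns $A_k$ have unit length, and the matrices $A_kA_k'$, $k=1,...,K$, are linearly independent.

$(iii)$ (Penalization) $\overline{C}_N=N^\alpha$, where $0<\alpha<1/(8(K+3T))$.

$(iv)$ (Sampling) $Y_1,...,Y_N$ are i.i.d.\ draws from $P_{\mu^0}$.
\end{assumption}

The unit lengths and the interval $[-1,1]$ are normalizations. What we require is a known bound on the supports, which need not be tight. The rank condition in part $(ii)$ is the one used by Arellano and Bonhomme; see also Sz\'ekely and Rao (2000).

\paragraph{Parameter space and criterion.} Let $\cX_N$ be the set of arrays $X=(X_{ik})\in\R^{NK}$ such that, for all $i$ and $k$:
\begin{equation}\label{eq_space}
0\leq(N-1)(X_{i+1,k}-X_{ik})\leq\overline{C}_N,\qquad \sum_{i=1}^NX_{ik}=0,\qquad X_{1k}=-1,\quad X_{Nk}=1.
\end{equation}
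The two endpoint restrictions are new. With $X\in\cX_N$ we associate the tuple $\mu(X)\in\cM$ whose $k$-th quantile function interpolates linearly the values $X_{ik}$ at the points $(i-1)/(N-1)$.

Let $\sigma_1,...,\sigma_K$ be independent uniform random permutations of $\{1,...,N\}$, drawn once and independently of the data. The predictions and the matching criterion are:
\begin{equation}\label{eq_Q}
Z_i(X)=\sum_{k=1}^KA_kX_{\sigma_k(i),k},\qquad \hQ(X)=\min_\pi\,\frac1N\sum_{i=1}^N\left|Y_{\pi(i)}-Z_i(X)\right|^2,
\end{equation}
where $\pi$ ranges over permutations. One \emph{iteration} of the algorithm of Arellano and Bonhomme has two steps. The matching step finds an optimal $\pi$ given $X$, which is a linear program. The update step minimizes the sum of squares over $X\in\cX_N$ given $\pi$, which is a convex quadratic program. If there are several solutions, any of them may be used. An iteration never increases $\hQ$.

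\section{The population criterion\label{sec_pop}}

The population counterpart of $\hQ^{1/2}$ is $W_2(P_\mu,P_{\mu^0})$. Its non-convexity cannot be blamed on the use of pseudo-observations, as the next result shows. The model there is a rescaled two-period fixed-effects model.

\begin{proposition}\label{prop_spur}
Let $A_1=(1,0)'$, $A_2=(\cos\theta,\sin\theta)'$ and $A_3=(0,1)'$. For all small $\theta>0$, and all $\mu^0$ in a non-empty open subset of $\cM$, the function $\mu\mapsto W_2(P_\mu,P_{\mu^0})$ has a local minimizer on $\cM$ that is not a global minimizer. Here $\cM$ has the weak topology.
\end{proposition}

Let $\xi$ and $\zeta$ be independent vectors in $\R^T$, with i.i.d.\ standard normal and standard Laplace components, respectively. Let $\nu_b$ be the distribution of $b\xi+\zeta$, and define:
$$d_b(\mu)=W_2\left(P_\mu*\nu_b,\,P_{\mu^0}*\nu_b\right).$$
Since the same noise distribution enters on both sides, $d_b(\mu^0)=0$. We denote as $\mu^t$ the tuple with components $(1-t)\mu_k+t\mu_k^0$, for $0<t\leq1$.

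\begin{theorem}\label{th_pop}
Let part $(ii)$ of Assumption \ref{ass1} hold. There is a finite $b_0$, depending only on $A$, such that for all $b\geq b_0$ and all $\mu,\mu^0\in\cM$:
\begin{equation}\label{eq_star}
d_b(\mu^t)\leq\left(1-\frac t4\right)d_b(\mu),\quad\text{for all }t\in(0,1].
\end{equation}
Moreover, $d_b(\mu)=0$ only if $\mu=\mu^0$. Hence $\mu^0$ is the only local minimizer of $d_b$ on $\cM$. The same holds if the Laplace term $\zeta$ is omitted.
\end{theorem}

To see why the theorem holds, note that (\ref{eq_star}) would be immediate if $P_\mu$ were linear in $\mu$. The departure from linearity is a sum of products of errors in \emph{two} different factors. It therefore suffices to bound the error in each factor by a small multiple of $d_b(\mu)^{1/2}$. We have two bounds on the error in the $j$-th moment of a factor. The rank condition gives one that is proportional to $d_b(\mu)$ but grows like $j!\,b^j$. Bounded support gives one that is constant in $j$. Their geometric mean is proportional to $d_b(\mu)^{1/2}$ and grows like $(j!\,b^j)^{1/2}$. Gaussian noise discounts the $j$-th moment by $b^j\sqrt{j!}$. The factorials cancel, and what remains is a geometric series in $b^{-1/2}$.

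The Laplace term plays no role in this argument. We include it because it keeps the tails of the smoothed densities comparable when $b$ is later taken to zero.

\section{Computation and consistency\label{sec_comp}}

\subsection{Algorithm}

Draw $2N$ independent copies $(\xi_i,\zeta_i)$ and $(\widetilde\xi_i,\widetilde\zeta_i)$ of $(\xi,\zeta)$, once and independently of everything else. An \emph{iteration at level $b$} is an iteration in which the data and the predictions are replaced by:
$$Y_i^b=Y_i+b\widetilde\xi_i+\widetilde\zeta_i,\qquad Z_i^b(X)=Z_i(X)+b\xi_i+\zeta_i.$$
We write $\hQ_b$ for the corresponding criterion (\ref{eq_Q}). Fix any $b_0$ for which Theorem \ref{th_pop} holds, and let $b_j=2^{-j}b_0$ and $J=\lceil\log_2N\rceil$.

\begin{algorithm*}$\quad$
\begin{itemize}
\item Take any starting value in $\cX_N$.
\item (Noisy stages) For $j=0,1,...,J$, perform $N$ iterations at level $b_j$.
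\item (Final stage) Perform any number of iterations without added noise, and report the resulting array $\widehat X$.
\end{itemize}
\end{algorithm*}

\subsection{Convergence analysis}

For the rate of convergence we use the standard notion of ordinary smoothness.

\begin{assumption}\label{ass2}
There are constants $c_0,\beta>0$ such that $|\E\,e^{iuX_k}|\geq c_0(1+|u|)^{-\beta}$ for all $k$ and all $u\in\R$.
\end{assumption}

This holds with $\beta=1$ if each $X_k$ has a non-vanishing characteristic function, and a density that is absolutely continuous on its supporting interval with unequal values at the two ends.

In the next theorem the suprema are over all runs of the algorithm. In particular, they are over all starting values, including those that depend on the data.

\begin{theorem}\label{th_alg}
Let Assumption \ref{ass1} hold. Then, as $N$ tends to infinity:
$$\sup\,\Delta(\mu(\widehat X))=o_p(1)\quad\text{and}\quad\sup\,\hQ(\widehat X)=o_p(1),$$
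uniformly over $\mu^0\in\cM$. If Assumption \ref{ass2} also holds, both quantities are $O_p(N^{-a})$ for some $a>0$ that depends only on $A$, $\alpha$ and $\beta$.
\end{theorem}

Since $\hQ\geq0$, the bound on $\hQ(\widehat X)$ is also a bound on the distance from the global minimum value. The algorithm does not use $\beta$. The exponent $a$ that our proof delivers is small, and we do not claim that it is optimal.

The proof shows that one iteration does nearly as well as any nearby element of $\cX_N$, up to a penalty that is quadratic in the distance to that element. This is where the endpoint restrictions matter. Together with the bound on increments, they force each fitted distribution to have density at least $1/\overline C_N$ on all of $[-1,1]$. Mixing with weight $t$ then moves the pseudo-observations by at most $\overline C_Nt$. The gain in (\ref{eq_star}) is linear in $t$ and the penalty is quadratic, so each iteration makes progress. At noise levels below $b_0$ we prove (\ref{eq_star}) only near the truth, but each stage ends inside the region that the next one needs.

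The argument also covers scalar deconvolution, where the predictions are $X_{\sigma_1(i),1}+X_{i2}$.

\begin{corollary}\label{cor_dec}
Let $Y=X_1+X_2$, where $X_1$ has mean zero and support in $[-1,1]$, and $X_2$ is bounded and independent of $X_1$. Suppose that i.i.d.\ samples of size $N$ from $Y$ and $X_2$ are observed. Let $b_0>0$ and $\overline C_N=N^\alpha$ with $0<\alpha<1/40$. Then the algorithm estimates the distribution of $X_1$ consistently in $W_2$, uniformly over starting values.
\end{corollary}

\section{Comparison to Mallows (2007)\label{sec_mallows}}

Consider again the scalar deconvolution model. Given a vector $x\in\R^N$ of pseudo-observations, Mallows draws a new uniform permutation $\sigma$, computes the ranks $r_i$ of the numbers $x_{\sigma(i)}+X_{i2}$, and sets:
$$x_i^+=Y_{(r_i)}-X_{i2},\quad i=1,...,N,$$
where $Y_{(1)}\leq...\leq Y_{(N)}$ are the ordered outcomes. Ties may be broken by any fixed or randomized rule. Given the data, this is a Markov chain on the finite set of vectors $(Y_{\pi(i)}-X_{i2})_{i\leq N}$. We write $W_1$ for the Wasserstein distance of order one.

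\begin{theorem}\label{th_mal}
There are constants $r,c>0$ and a non-empty weakly open set $\mathcal O$ of pairs of distributions on $[-60,60]$ with the following property. Let $(F_{X_1},F_{X_2})\in\mathcal O$. Then, almost surely for all large $N$, every stationary distribution of Mallows' chain gives probability at most $e^{-cN}$ to the vectors whose empirical distribution is within $W_1$-distance $r$ of $F_{X_1}$.
\end{theorem}

All these models are identified, since bounded distributions are determined by their moments. Being open, $\mathcal O$ contains pairs with smooth densities that are bounded away from zero on $[-60,60]$. It also contains such pairs where the characteristic function of $X_2$ has no real zero. Indeed, that function is entire, and tilting the density by $e^{\tau x}$ moves its countably many zeros off the real line for all but countably many $\tau$. After rescaling, Corollary \ref{cor_dec} applies to every pair in $\mathcal O$ with $\E X_1=0$.

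The set $\mathcal O$ is a neighborhood of the following example. Let $X_1=\pm50$ with equal probabilities, and let $X_2$ take the values:
\begin{equation}\label{eq_example}
-7,\ -4,\ 0,\ 4,\ 7\quad\text{with probabilities}\quad .01,\ .33,\ .32,\ .33,\ .01.
\end{equation}
A misplaced pseudo-observation changes the ranks of correctly placed ones, and Mallows' update misplaces those in turn. In this example misplacements multiply faster than they are corrected. Arbitrarily small perturbations of the truth lead to a stable configuration where a fraction $2/19$ of the pseudo-observations are off by 3 or 4, which is about one standard deviation of $X_2$.

\section{Conclusion\label{sec_conc}}

A fixed amount of added noise removes all spurious local minima of the matching criterion in linear models with bounded independent factors. As a result, alternating between matching and least squares recovers the latent distributions from any starting value, provided the endpoints are fixed and the noise is removed gradually. Mallows' stochastic version does not share this property, even when run to stationarity. Our constants are conservative, and choosing the noise schedule in practice will require numerical work. Extensions to unbounded supports and to unknown loadings remain open.

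\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\begin{center}{\LARGE APPENDIX}\end{center}

\section{Proofs}

The letters $C,c,p,\gamma$ denote positive constants that may change from line to line. In (\ref{eq_gauss}) and in the proof of Theorem \ref{th_pop} they depend only on $A$. In (\ref{eq_lap}) and in the proof of Theorem \ref{th_alg} they may also depend on $b_0$, $\alpha$, $c_0$ and $\beta$, but the exponents $p,\gamma$ depend only on $A$ and $\beta$. We write $\phi_b$ for the density of $b\xi$, and $\ell(x)=2^{-T}e^{-|x|_1}$ for that of $\zeta$. Every $P_\mu$ has mean zero and is supported in the ball $B$ of radius $K$.

\subsection{Preliminaries}

\paragraph{Two transport bounds.} For probability densities $f$ and $\widetilde f$, Theorem 1 in Peyre (2018) states that:
$$W_2(f,\widetilde f)\leq2\sup\left\{\int g\,(f-\widetilde f)\,:\,\int|\nabla g|^2f\leq1\right\}.$$
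Suppose that $f\geq c_1\omega$, where the density $\omega$ satisfies the Poincar\'e inequality $\mathrm{Var}_\omega(g)\leq C_\omega\int|\nabla g|^2\omega$. By Cauchy-Schwarz, $W_2(f,\widetilde f)^2\leq(4C_\omega/c_1)\int(f-\widetilde f)^2/\omega$. We apply this twice, to distributions $P$ and $\widetilde P$ on $B$.

First take $\omega=\phi_b$, for which $C_\omega=b^2$. If $P$ has mean zero, Jensen's inequality gives $P*\phi_b\geq e^{-K^2/(2b^2)}\phi_b$. Convolution does not increase $W_2$. Hence, for $b\geq K$:
\begin{equation}\label{eq_gauss}
W_2(P*\nu_b,\widetilde P*\nu_b)\leq W_2(P*\phi_b,\widetilde P*\phi_b)\leq Cb\,\|P-\widetilde P\|_b,
\end{equation}
where, for a signed measure $\rho$ on $B$, and with the Euclidean norm on tensors:
\begin{equation}\label{eq_fock}
\|\rho\|_b^2\equiv\int\frac{(\rho*\phi_b)^2}{\phi_b}=\iint e^{x'y/b^2}d\rho(x)\,d\rho(y)=\sum_{n\geq0}\frac{\left|\int x^{\otimes n}d\rho\right|^2}{n!\,b^{2n}}.
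\end{equation}
This identity is standard in the analysis of Gaussian mixtures (e.g., Wu and Yang, 2020).

Next take $\omega=\ell$, for which $C_\omega=4$ (Bobkov and Ledoux, 1997). We have $e^{-|x|_1}\ell(y)\leq\ell(y-x)\leq e^{|x|_1}\ell(y)$. For $0<b\leq b_0$ the lower bound gives $P*\nu_b\geq c\,\ell$, and the upper bound then gives:
\begin{equation}\label{eq_lap}
W_2(P*\nu_b,\widetilde P*\nu_b)\leq C\int e^{|x|_1}\,\big|(P-\widetilde P)*\phi_b(x)\big|\,dx.
\end{equation}

\paragraph{The departure from linearity.} Let $\overline P_t=(1-t)P_\mu+tP_{\mu^0}$. Mixing an optimal coupling with the identity coupling shows that $W_2(\overline P_t*\nu_b,P_{\mu^0}*\nu_b)\leq\sqrt{1-t}\,d_b(\mu)$. Hence:
\begin{equation}\label{eq_tri}
d_b(\mu^t)\leq\left(1-\frac t2\right)d_b(\mu)+R_t,\qquad R_t\equiv W_2(P_{\mu^t}*\nu_b,\overline P_t*\nu_b).
\end{equation}
So (\ref{eq_star}) holds whenever $R_t\leq t\,d_b(\mu)/4$ for all $t$.

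Let $\rho_k=\mu_k^0-\mu_k$. For $k\neq l$, let $\rho_{kl}$ be the image of $\rho_k\otimes\rho_l$ under $(x,y)\mapsto A_kx+A_ly$. The map $v\mapsto P_{\mu^v}$ is a polynomial. Its second derivative is $\sum_{k\neq l}\rho_{kl}*\lambda_{kl}^v$, where $\lambda_{kl}^v$ is the distribution of $\sum_{m\neq k,l}A_mX_m$ under $\mu^v$. The formula for the error of linear interpolation gives:
\begin{equation}\label{eq_rem}
P_{\mu^t}-\overline P_t=-\sum_{k\neq l}\int_0^1\big(\min(t,v)-tv\big)\,\rho_{kl}*\lambda_{kl}^v\,dv.
\end{equation}
The weight $\min(t,v)-tv$ is non-negative and integrates to at most $t/2$.

\paragraph{Use of the rank condition.} Let $h_1,...,h_K$ be twice differentiable, and let $G(z)=\sum_kh_k(A_k'z)$. Then $\nabla^2G(z)=\sum_kh_k''(A_k'z)A_kA_k'$. Taking $z=uA_k$, Assumption \ref{ass1} $(ii)$ implies:
\begin{equation}\label{eq_rank}
|h_k''(u)|\leq C\,\big|\nabla^2G(uA_k)\big|.
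\end{equation}
This holds for real arguments, and also for complex arguments when the $h_k$ are holomorphic.

\subsection{Proofs of Theorem \ref{th_pop} and Proposition \ref{prop_spur}}

Let $b\geq8K$ and $d=d_b(\mu)$. The argument is the same with and without $\zeta$.

\paragraph{Moment generating functions.} Let $m_k(u)=\int e^{ux}d\mu_k(x)$ and $m(z)=\prod_km_k(A_k'z)$, and define $m_k^0$ and $m^0$ similarly. Let $(S,S^0)$ be an optimal coupling of $P_\mu*\nu_b$ and $P_{\mu^0}*\nu_b$. For $z\in\mathbb C^T$ with $|z|\leq2/b$:
$$\big|\E e^{z'S}-\E e^{z'S^0}\big|\leq\frac2b\,\E\left[|S-S^0|\left(e^{2|S|/b}+e^{2|S^0|/b}\right)\right]\leq\frac{Cd}b,$$
by Cauchy-Schwarz. On this ball the moment generating function of the noise, $e^{b^2z'z/2}\prod_j(1-z_j^2)^{-1}$, has modulus at least $c$. Hence $|m(z)-m^0(z)|\leq Cd/b$.

For arguments of modulus at most $2/b$, the functions $m_k,m_k^0,m,m^0$ are all within $e^{1/4}-1<1/2$ of one. So $h_k=\log m_k-\log m_k^0$ is holomorphic there, and $G=\log m-\log m^0$ satisfies $|G|\leq Cd/b$. By Cauchy's estimates, $|\nabla^2G(z)|\leq Cbd$ for $|z|\leq1/b$. Since the means agree, $h_k(0)=h_k'(0)=0$. Using (\ref{eq_rank}) and integrating twice we obtain $|h_k(u)|\leq Cd/b$, hence $|m_k(u)-m_k^0(u)|\leq Cd/b$, for all complex $|u|\leq1/b$.

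\paragraph{Moments.} Let $a_{kj}=\int x^jd\rho_k$, so $a_{k0}=a_{k1}=0$. Cauchy's estimates give $|a_{kj}|\leq C(d/b)\,j!\,b^j$. In particular, $d=0$ implies that all moments agree, so $\mu=\mu^0$. We also have $|a_{kj}|\leq2$. The geometric mean of the two bounds is $C(d/b)^{1/2}(j!\,b^j)^{1/2}$. Therefore:
\begin{equation}\label{eq_series}
\sum_{j\geq2}\frac{|a_{kj}|}{\sqrt{j!}}\left(\frac{\sqrt3}b\right)^j\leq C\left(\frac db\right)^{1/2}\sum_{j\geq2}\left(\frac3b\right)^{j/2}\leq\frac{Cd^{1/2}}{b^{3/2}}.
\end{equation}

\paragraph{The remainder.} Let $\lambda=\lambda_{kl}^v$. By the multinomial formula:
$$\left|\int x^{\otimes n}d(\rho_{kl}*\lambda)\right|\leq\sum_{i+j+q=n}\frac{n!}{i!\,j!\,q!}\,|a_{ki}|\,|a_{lj}|\,K^q.$$
Bound the square root of the series in (\ref{eq_fock}) by the sum of the square roots of its terms, and use $n!\leq3^n\,i!\,j!\,q!$. The resulting triple sum factorizes, and (\ref{eq_series}) gives:
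$$\|\rho_{kl}*\lambda\|_b\leq\left(\frac{Cd^{1/2}}{b^{3/2}}\right)^2\sum_{q\geq0}\frac{(\sqrt3K/b)^q}{\sqrt{q!}}\leq\frac{Cd}{b^3}.$$
By (\ref{eq_gauss}) and (\ref{eq_rem}), $R_t\leq Ctd/b^2$. This is at most $td/4$ once $b$ exceeds a constant $b_0$, so (\ref{eq_star}) follows from (\ref{eq_tri}). Since $\mu^t\to\mu$ as $t\to0$, no $\mu\neq\mu^0$ is a local minimizer. This proves Theorem \ref{th_pop}.

\paragraph{Proof of Proposition \ref{prop_spur}.} Let $\varsigma$ be the uniform distribution on $\{-1,1\}$. Take first $\theta=0$ and $\mu^0=(\varsigma,\delta_0,\delta_0)$. A sum of two independent non-degenerate variables has at least three support points. So the criterion vanishes only at $\mu^0$ and at $\overline\mu=(\delta_0,\varsigma,\delta_0)$. These two points are at distance one in the metric $\max_kW_2$, for which $\cM$ is compact.

The criterion is thus bounded away from zero on the sphere of radius $1/2$ around $\overline\mu$. It is jointly continuous in $(\theta,\mu^0,\mu)$. Hence, after a small change in $(\theta,\mu^0)$, its value at $\overline\mu$ is still below its minimum on the sphere. A minimizer over the closed ball then lies in the open ball, so it is a local minimizer, and it differs from $\mu^0$. For small $\theta>0$ the rank condition holds, and $\mu^0$ is the only global minimizer by Theorem \ref{th_pop}.

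\subsection{Proofs of Theorem \ref{th_alg} and Corollary \ref{cor_dec}}

For all $b\geq0$ we have:
\begin{equation}\label{eq_order}
d_b(\mu)\leq W_2(P_\mu,P_{\mu^0})\leq K\Delta(\mu)\leq2K.
\end{equation}

\subsubsection{The population criterion at small noise levels}

\begin{lemma}\label{lem_small}
Let Assumption \ref{ass2} hold. There are $C,c>0$, $p\geq1$ and $\gamma\in(0,1]$ such that, for all $\mu\in\cM$ and $0<b\leq b_0$:

$(a)$ If $d_b(\mu)\leq cb^p$, then (\ref{eq_star}) holds.

$(b)$ $d_{b/2}(\mu)\leq Cb^{-p}d_b(\mu)^\gamma$.

$(c)$ $\Delta(\mu)\leq Cd_0(\mu)^\gamma$.
\end{lemma}

\paragraph{Characteristic functions.} Let $0\leq b\leq b_0$ and $d=d_b(\mu)$. Let $\psi_k,\psi_k^0,\Psi,\Psi^0$ be the characteristic functions of $\mu_k,\mu_k^0,P_\mu,P_{\mu^0}$. For a monomial $y^e$ of degree at most two, the gradient of $y\mapsto y^ee^{iz'y}$ is bounded by $C(1+|z|)(1+|y|)^2$. Using an optimal coupling and Cauchy-Schwarz, the difference between the characteristic functions of $P_\mu*\nu_b$ and $P_{\mu^0}*\nu_b$ is therefore at most $C(1+|z|)d$, and so are its derivatives of order one and two. Multiplying by $e^{b^2|z|^2/2}\prod_j(1+z_j^2)$ removes the noise. Hence:
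\begin{equation}\label{eq_cf}
\big|\nabla^n(\Psi-\Psi^0)(z)\big|\leq Cd\,(1+|z|)^pe^{b^2|z|^2/2},\quad z\in\R^T,\quad n=0,1,2.
\end{equation}

Fix $u\in\R$. The derivatives of $\Psi^0$ are bounded, and $|\Psi^0(z)|\geq c(1+|z|)^{-K\beta}$. So, on the ball $|z|\leq|u|$, the function $\Psi/\Psi^0-1$ and its first two derivatives are bounded by $\eta\equiv Cd(1+|u|)^pe^{b^2u^2/2}$.

Suppose $\eta\leq1/2$. Then no $\psi_k$ vanishes on $[-|u|,|u|]$. Applying (\ref{eq_rank}) to the continuous logarithms $h_k=\log\psi_k-\log\psi_k^0$ gives $|h_k(u)|\leq C\eta u^2$. The exponential is 1-Lipschitz on the left half-plane, so $|\psi_k(u)-\psi_k^0(u)|\leq C\eta u^2$. If $\eta>1/2$ the same bound holds, because zero means imply $|\psi_k(u)-\psi_k^0(u)|\leq u^2$. In both cases:
\begin{equation}\label{eq_cfk}
|\psi_k(u)-\psi_k^0(u)|\leq Cd\,u^2(1+|u|)^pe^{b^2u^2/2}.
\end{equation}

\paragraph{An interpolation bound.} Let $\rho$ be a signed measure on $B$ with total variation at most 4 and Fourier transform $\widehat\rho$. Let $0<b\leq b_0$ and $\vartheta\in(0,1)$. The function $|\rho*\phi_b(x)|$ is bounded by $\int|\widehat\rho(z)|e^{-b^2|z|^2/2}dz$, and also by $Cb^{-T}e^{-(|x|-K)_+^2/(2b_0^2)}$. Taking a weighted geometric mean and integrating gives:
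\begin{equation}\label{eq_interp}
\int e^{|x|_1}|\rho*\phi_b(x)|\,dx\leq C_\vartheta\,b^{-T}\left(\int|\widehat\rho(z)|e^{-b^2|z|^2/2}dz\right)^{\vartheta}.
\end{equation}

\paragraph{Proof of $(a)$.} By the rank condition, $\kappa\equiv\max_{k\neq l}|A_k'A_l|<1$. For $k\neq l$ we have $(A_k'z)^2+(A_l'z)^2\leq(1+\kappa)|z|^2$. Choose $\theta$ with $1/2<\theta<1/(1+\kappa)$. Since $|\psi_k-\psi_k^0|\leq2$, the right-hand side of (\ref{eq_cfk}) may be raised to the power $\theta$ at the cost of a constant. Hence:
$$|\widehat\rho_{kl}(z)|\leq Cd^{2\theta}(1+|z|)^pe^{\theta(1+\kappa)b^2|z|^2/2}.$$
As $\theta(1+\kappa)<1$, the integral on the right of (\ref{eq_interp}) is at most $Cb^{-p}d^{2\theta}$ for $\rho=\rho_{kl}$. Choose $\vartheta$ with $2\theta\vartheta>1$. Convolution with $\lambda_{kl}^v$ increases the left-hand side of (\ref{eq_interp}) by a bounded factor at most. So (\ref{eq_lap}) and (\ref{eq_rem}) give $R_t\leq Ctb^{-p}d^{2\theta\vartheta}$. This is at most $td/4$ when $d\leq cb^{p/(2\theta\vartheta-1)}$.

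\paragraph{Proof of $(b)$.} By (\ref{eq_cf}) and $|\Psi-\Psi^0|\leq2$, we have $|(\Psi-\Psi^0)(z)|\leq Cd^{1/8}(1+|z|)^pe^{b^2|z|^2/16}$. Apply (\ref{eq_lap}) and (\ref{eq_interp}) at level $b/2$, where the Gaussian weight is $e^{-b^2|z|^2/8}$.

\paragraph{Proof of $(c)$.} Let $F_k$ and $F_k^0$ be the cdfs, and let $d=d_0(\mu)$. By Plancherel's identity and (\ref{eq_cfk}), for all $L\geq1$:
$$\int(F_k-F_k^0)^2=\frac1{2\pi}\int\frac{|\psi_k(u)-\psi_k^0(u)|^2}{u^2}\,du\leq Cd^2L^{2p+3}+\frac CL.$$
A suitable $L$ bounds this by $Cd^\gamma$. Finally, $W_2(\mu_k,\mu_k^0)^2\leq2\int_{-1}^1|F_k-F_k^0|$, and Cauchy-Schwarz applies. Since $b$ and $d$ are bounded, we may enlarge $p$ and reduce $\gamma$ so that the same exponents serve in all three parts. This proves Lemma \ref{lem_small}.

\subsubsection{One iteration in the sample}

\paragraph{The sampling event.} Write $M=\overline C_N$ and $D=K+3T$. Let $V_i\in[0,1]^K$ have components $(\sigma_k(i)-1)/(N-1)$, and let $V$ be uniform on $[0,1]^K$. Let $e_N$ be the sum of two $W_2$ distances. The first is between the empirical distribution of $(V_i,\xi_i,\zeta_i)$ and the distribution of $(V,\xi,\zeta)$. The second is between the empirical distribution of $(Y_i,\widetilde\xi_i,\widetilde\zeta_i)$ and that of $(Y,\xi,\zeta)$. In both population triples the components are independent.

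For an i.i.d.\ sample in dimension $D>4$ with moments of all orders, the expected squared $W_2$ distance between the empirical and true distributions is at most $CN^{-2/D}$, where $C$ depends only on $D$ and on a moment bound (Fournier and Guillin, 2015, Theorem 1). Smaller dimensions are covered by embedding. We can realize $\sigma_k$ as the ranks of i.i.d.\ uniform variables, which differ from the $V_{ik}$ by $O(1/N)$ in mean square. Hence $\E e_N^2\leq CN^{-2/D}$. Define the event:
$$\Omega_N=\Big\{e_N\leq M^{-8},\ \text{ and }|Y_i^b|\leq M\text{ for all }i\text{ and all }b\leq b_0\Big\}.$$
Since $8\alpha<1/D$ and the noise has exponential tails, $\Pr(\Omega_N)\to1$ uniformly over $\mu^0$. The rest of the proof is deterministic, on $\Omega_N$ and for $N$ large.

The quantile functions of $\mu(X)$ are $M$-Lipschitz. By the triangle inequality, for all $X\in\cX_N$ and $0\leq b\leq b_0$:
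\begin{equation}\label{eq_unif}
\big|\hQ_b(X)^{1/2}-d_b(\mu(X))\big|+\big|\hQ(X)^{1/2}-W_2(P_{\mu(X)},P_{\mu^0})\big|\leq CMe_N\leq CM^{-7}.
\end{equation}

\begin{lemma}\label{lem_iter}
Let $1/M\leq b\leq b_0$, and let $X^+$ result from one iteration at level $b$ started at $X\in\cX_N$. Suppose that $\mu(X)$ satisfies (\ref{eq_star}). Then, with $t=M^{-5}$:
\begin{equation}\label{eq_rec}
d_b(\mu(X^+))^2\leq\left(1-\frac t4\right)d_b(\mu(X))^2+\frac{Ct}M.
\end{equation}
\end{lemma}

\paragraph{Comparison with any other array.} We first show that, for every $X^*\in\cX_N$:
\begin{equation}\label{eq_prox}
\hQ_b(X^+)\leq\hQ_b(X^*)+CM^2|X^*-X|_\infty^2+CM^{-6}.
\end{equation}
Write $Z_i=Z_i^b(X)$ and $Z_i+\delta_i=Z_i^b(X^*)$, and let $\pi$ be the output of the matching step. By linear programming duality there are numbers $v_j$ such that, at $z=Z_i$, the maximum in
$$\Phi(z)=\max_j\,\big(z'Y_j^b-v_j\big)$$
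is attained at $j=\pi(i)$. The function $\Phi$ is convex and $M$-Lipschitz.

Let $g(z)=|z|^2-2\Phi(z)$. Then $|Y_j^b-z|^2\geq g(z)+|Y_j^b|^2-2v_j$ for all $j$ and $z$, with equality at the matched pairs. Hence:
$$\hQ_b(X^*)\geq\hQ_b(X)+\frac1N\sum_i\big[g(Z_i+\delta_i)-g(Z_i)\big].$$
In the other direction, $X^*$ is feasible in the update step, so:
$$\hQ_b(X^+)\leq\hQ_b(X)+\frac1N\sum_i\big[|Z_i+\delta_i|^2-|Z_i|^2-2\delta_i'Y_{\pi(i)}^b\big].$$
By the definition of $\Phi$, $-\delta_i'Y^b_{\pi(i)}\leq\Phi(Z_i-\delta_i)-\Phi(Z_i)$. Combining the three inequalities:
$$\hQ_b(X^+)\leq\hQ_b(X^*)+\frac2N\sum_i\big[\Phi(Z_i+\delta_i)+\Phi(Z_i-\delta_i)-2\Phi(Z_i)\big].$$

Through the interpolated quantile functions, the term in brackets is a $CM^2$-Lipschitz function evaluated at $(V_i,\xi_i,\zeta_i)$. Its average thus differs from its integral against the distribution of $(V,\xi,\zeta)$ by at most $CM^2e_N\leq CM^{-6}$. This bound holds for all such functions at once, so it does not matter that $\Phi$ depends on the sample. Integrating first over $\xi$ replaces $\Phi$ by $\Phi*\phi_b$, whose Hessian has operator norm at most $M/b\leq M^2$. The integral is therefore at most $M^2K^2|X^*-X|_\infty^2$. This shows (\ref{eq_prox}).

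\paragraph{Choice of the comparison array.} A distribution on $[-1,1]$ has an $M$-Lipschitz quantile function running from $-1$ to $1$ if and only if it dominates $1/M$ times Lebesgue measure on $[-1,1]$. This property is preserved by mixing. Let $\mu=\mu(X)$, let $\upsilon$ be the uniform distribution on $[-1,1]$, and set:
$$\mu_k^*=(1-t)\mu_k+t\left[\Big(1-\frac2M\Big)\mu_k^0+\frac2M\,\upsilon\right].$$
Then $\mu_k^*$ has this property and has mean zero. Its cdf is within $t$ of that of $\mu_k$, so the two quantile functions are within $Mt$ of each other. Moreover, $P_{\mu^*}$ is within $Ct/M$ of $P_{\mu^t}$ in total variation. By (\ref{eq_lap}) and (\ref{eq_star}):
$$d_b(\mu^*)\leq\left(1-\frac t4\right)d_b(\mu)+\frac{Ct}M.$$

Evaluate the quantile function of $\mu_k^*$ at the points $(i-1)/(N-1)$. The resulting vector satisfies (\ref{eq_space}), except that its average is $O(1/N)$ instead of zero. The two vectors that go from $-1$ to $1$ as early and as late as the increments allow have averages above $1/2$ and below $-1/2$. A convex combination with one of them, with weight $O(1/N)$, restores a zero average.

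We obtain $X^*\in\cX_N$ whose interpolated quantile functions are within $CM/N\leq Ct/M$ of those of $\mu^*$. So the last display also holds for $\mu(X^*)$, and $|X^*-X|_\infty\leq CM^{-4}$. Since $t/M=M^{-6}$, (\ref{eq_rec}) follows from (\ref{eq_order}), (\ref{eq_unif}) and (\ref{eq_prox}). This proves Lemma \ref{lem_iter}.

\subsubsection{The successive stages}

Let $\mu^{[j]}$ be the fitted tuple at the end of stage $j$. All bounds below are uniform over runs of the algorithm.

\paragraph{The first stage.} If (\ref{eq_rec}) holds at every iteration of stage $j$, then $N\geq M^6$ implies:
\begin{equation}\label{eq_end}
d_{b_j}(\mu^{[j]})^2\leq4K^2e^{-M/4}+\frac{4C}M\leq\frac{C_1}M,
\end{equation}
where $C_1$ does not depend on $j$. By Theorem \ref{th_pop} and Lemma \ref{lem_iter}, this is the case for $j=0$.

\paragraph{Later stages lose little.} The function $b\mapsto\hQ_b(X)^{1/2}$ is $C$-Lipschitz, because the empirical second moments of $\xi_i$ and $\widetilde\xi_i$ are bounded on $\Omega_N$. Iterations at level $b$ do not increase $\hQ_b$. Summing the changes in $b$ from $b_j$ down to zero and using (\ref{eq_unif}), we get, for every $j\leq J$:
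\begin{equation}\label{eq_tele}
d_0(\mu^{[J]})\leq d_{b_j}(\mu^{[j]})+Cb_j+CM^{-7}.
\end{equation}
The final stage does not increase $\hQ$. So, by (\ref{eq_order}) and (\ref{eq_unif}):
\begin{equation}\label{eq_final}
\max\left\{d_0(\mu(\widehat X)),\,\hQ(\widehat X)^{1/2}\right\}\leq K\Delta(\mu^{[J]})+CM^{-7}.
\end{equation}

\paragraph{Consistency.} Fix $b\geq0$. The characteristic function of $\nu_b$ does not vanish. So $d_b(\mu)=0$ implies $P_\mu=P_{\mu^0}$, hence $\mu=\mu^0$ by Theorem \ref{th_pop}. As $d_b$ is continuous in $(\mu,\mu^0)$ on the compact set $\cM\times\cM$, it follows that $d_b(\mu)\to0$ if and only if $\Delta(\mu)\to0$, uniformly in $\mu^0$.

Thus $\Delta(\mu^{[0]})\to0$ by (\ref{eq_end}). If $\Delta(\mu^{[j]})\to0$, then $d_{b_{j+1}}$ tends to zero at the start of stage $j+1$. By monotonicity of $\hQ_{b_{j+1}}$ and (\ref{eq_unif}), it also does so at the end of that stage. By induction, $d_{b_j}(\mu^{[j]})\to0$ for every fixed $j$. Letting first $N$ and then $j$ tend to infinity in (\ref{eq_tele}) gives $d_0(\mu^{[J]})\to0$, hence $\Delta(\mu^{[J]})\to0$. The first part of Theorem \ref{th_alg} follows from (\ref{eq_final}).

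\paragraph{Rate of convergence.} Let Assumption \ref{ass2} hold, and take $c,p,\gamma$ from Lemma \ref{lem_small}. Let $j^*$ be the largest $j$ such that $b_j\geq M^{-\gamma/(8p)}$. For large $N$ we have $j^*\leq J$. We show by induction that (\ref{eq_end}) holds for all $j\leq j^*$.

Suppose it holds for some $j<j^*$, and let $b=b_{j+1}$, so $b\geq1/M$. By part $(b)$ of the lemma, stage $j+1$ starts with $d_b\leq CM^{-3\gamma/8}$. By part $(a)$, (\ref{eq_star}) holds whenever $d_b\leq cM^{-\gamma/8}$. As long as (\ref{eq_rec}) applies, $d_b^2$ stays below the larger of its initial value and $4C/M$. For large $N$ the iterates therefore never leave the region where (\ref{eq_star}) holds, and (\ref{eq_end}) follows for $j+1$.

Now (\ref{eq_tele}) with $j=j^*$ gives $d_0(\mu^{[J]})\leq CM^{-\gamma/(8p)}$. Applying part $(c)$, then (\ref{eq_final}), then part $(c)$ again, we bound both $\hQ(\widehat X)$ and $\Delta(\mu(\widehat X))$ by a constant times a negative power of $M=N^\alpha$. This proves Theorem \ref{th_alg}.

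\paragraph{Proof of Corollary \ref{cor_dec}.} Here $P_\mu=\mu*F_{X_2}$ is linear in $\mu$. So $R_t=0$ in (\ref{eq_tri}), and (\ref{eq_star}) holds for every $b$. The moments of $P_\mu$ determine those of $\mu$ recursively, so $P_\mu=P_{\mu^0}$ only if $\mu=\mu^0$. Let $B$ be an interval that supports every $P_\mu$, append $X_{i2}$ to $(V_i,\xi_i,\zeta_i)$ in the definition of $e_N$, and take $D=5$. The proofs of Lemma \ref{lem_iter} and of consistency then apply without change.

\subsection{Proof of Theorem \ref{th_mal}}

In this subsection $\mu^0$ is the uniform distribution on $\{-50,50\}$, $\nu$ is the distribution in (\ref{eq_example}), and $P^0=\mu^0*\nu$. We write $X$ for a pseudo-observation, $\varepsilon$ for an error, and $Z=X+\varepsilon$. All distributions live on fixed compact sets, and distances between them are in $W_1$.

\subsubsection{Population dynamics}

Let $\Gamma$ be a distribution of $(X,\varepsilon)$, and let $P$ be a distribution of $Y$. Let $\mathcal S(\Gamma,P)$ be the set of distributions of $Y-\varepsilon$ under all joint distributions with these marginals for which $Y$ and $Z$ are comonotone. Allowing for a set takes care of ties. Comonotonicity is preserved under weak limits. So $\mathcal S$ has a closed graph, and by compactness it is upper semicontinuous. Let $\mathcal T(\mu)=\mathcal S(\mu\otimes\nu,P^0)$.

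Every element of $\mathcal T(\mu)$ puts mass $1/2$ on each of the two blocks $\pm50+E$, where $E=\{0,\pm3,\pm4,\pm7,\pm8,\pm11,\pm14\}$. For such distributions, the comonotone coupling keeps the two blocks apart. We can thus study each block separately, recentered at zero, with $X\in E$ and with both $Y$ and $\varepsilon$ distributed as $\nu$. Because these two marginals are equal, the mass moved upward across any gap in the support of $\nu$ equals the mass moved downward across it. We call it the \emph{flow} across the gap.

\paragraph{A two-parameter family.} Let $\mu_{x,y}$ put mass $x$ on each of $\pm4$, mass $y$ on each of $\pm3$, and the rest on $0$. Let $w=x+y$. The values of $Z$ are as follows, with mirror images for $\varepsilon<0$:
$$\begin{array}{c|rrrrr}
&X=-4&-3&0&3&4\\\hline
\varepsilon=0&-4&-3&0&3&4\\
\varepsilon=4&0&1&4&7&8\\
\varepsilon=7&3&4&7&10&11
\end{array}$$
Suppose $0<w<33y$. We have $\Pr(Z>1)=.34-.01w$ and $\Pr(Z=1)=.33y$. Hence:
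\begin{equation}\label{eq_thr1}
\Pr(Z>1)<\Pr(Y\geq4)<\Pr(Z\geq1).
\end{equation}
So $Y\geq4$ if $Z>1$, and $Y\leq0$ if $Z<1$. Also $\Pr(Z\geq7)=.01+.32w>.01$, so $Y\leq4$ if $Z<7$. With the mirror statements, the table shows that $Y$ equals $\varepsilon$ or a neighboring support point.

The flow across $(0,4)$ is $\Pr(\varepsilon=0,Y=4)=.32w$. The flow across $(4,7)$ is $\Pr(\varepsilon=4,Y=7)$. The top one percent of $Z$ consists first of the mass $.01w$ above 8, where $\varepsilon=7$, then of the mass $.33x$ at 8, where $\varepsilon=4$, and then of mass at 7. The same holds on the negative side. Every image of $\mu_{x,y}$ is therefore some $\mu_{x^+,y^+}$, with:
\begin{equation}\label{eq_xy}
x^+=.64w,\qquad\min\{.66x,\,.02(1-w)\}\leq y^+\leq\min\{.66w,\,.02(1-w)\}.
\end{equation}

\paragraph{Small misplacements grow.} Consider the region where $0<w\leq1/19$, $x\geq w/3$ and $y\geq w/4$. There, (\ref{eq_xy}) gives $.22w\leq y^+\leq.66w$ and $w^+\leq.62w+.02\leq1/19$. So the region is invariant. Along any path in it, for $s\geq1$:
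$$w_{s+1}\geq\min\{.64w_s+.4224w_{s-1},\ .62w_s+.02\}.$$
Let $\underline w_s=\min(w_s,w_{s-1})$ and $F(w)=\min\{1.06w,\,.62w+.02\}$. The function $F$ is continuous and increasing, $F(w)>w$ on $(0,1/19)$, and $F(1/19)=1/19$. We have $w_{s+1}\geq F(\underline w_s)$. So $\underline w_s$ is non-decreasing and $\underline w_{s+2}\geq F(\underline w_s)$. It follows that all paths from a given point of the region converge, uniformly, to:
$$\mu^\dagger=\mu_{x,y}\quad\text{with}\quad x=.64/19,\quad y=.36/19.$$

\paragraph{The limit is stable.} At $\mu^\dagger$, (\ref{eq_thr1}) holds, and so does:
$$\Pr(Z>8)=\frac{.01}{19}<\Pr(Y=7)<\frac{.2212}{19}=\Pr(Z\geq8).$$
These strict inequalities and their mirror images persist for all distributions $\mu$ on $E$ near $\mu^\dagger$. For such $\mu$, we have $Y=0$ if $|Z|<1$, $Y=4$ if $1<Z<8$, and $Y=7$ if $Z>8$. At $Z=1$ and $Z=8$, $Y$ takes one of the two adjacent values.

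Let $\lambda=\Pr(|X|\geq7)$ and $w=\frac12\Pr(|X|\in\{3,4\})$. If $|X|\leq4$, then $|Y-\varepsilon|\leq4$ as before. The same is true if $X\geq7$ and $\varepsilon\geq4$, since then $Y=7$, and in the mirror case. Hence $\lambda^+\leq.66\lambda$.

Up to $O(\lambda)$, the flows across $(0,4)$ and $(4,7)$ are $.32\,\mu\{3,4\}$ and $.01(1-\mu\{3,4\})$, and similarly on the negative side. So any image $\mu^+$ has mass $.64w+O(\lambda)$ at each of $\pm4$, and mass $.02(1-w)+O(\lambda)$ at each of $\pm3$. In particular:
$$w^+-\tfrac1{19}=.62\left(w-\tfrac1{19}\right)+O(\lambda).$$
For a large constant $\Lambda$, the function $U(\mu)=|w-1/19|+\Lambda\lambda$ thus satisfies $U(\mu^+)\leq.7\,U(\mu)$, and $\mu^+$ is within $CU(\mu)$ of $\mu^\dagger$. All paths that start close enough to $\mu^\dagger$ therefore stay close and converge to it uniformly.

From now on, $\mu^\dagger$ and $\mu_{x,y}$ denote the distributions that have these forms in both blocks. We have $\mathcal T(\mu^\dagger)=\{\mu^\dagger\}$. By upper semicontinuity, $\mathcal T$ maps a small closed ball $\mathcal A$ around $\mu^\dagger$, in the space of all distributions, into the neighborhood just studied. Take $\mathcal A$ so small that $\mu^0\notin\mathcal A$. Then there is an $n$ such that $\mathcal T^n(\mathcal A)$ lies in the interior of $\mathcal A$.

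\subsubsection{The finite chain}

Let $\widehat\nu$ and $\widehat P$ be the empirical distributions of the two samples. By taking $\mathcal O$ to be a small neighborhood of $(\mu^0,\nu)$, we can make them as close to $\nu$ and $P^0$ as we wish, almost surely for large $N$. We condition on the samples.

Let $\widehat\mu$ be the empirical distribution of the current state, and let $\widehat\Gamma$ be that of the pairs $(x_{\sigma(i)},X_{i2})$. The next empirical distribution belongs to $\mathcal S(\widehat\Gamma,\widehat P)$. For each $\eta>0$ there is a $c(\eta)>0$ such that, for large $N$ and for all states:
\begin{equation}\label{eq_hoef}
\Pr\left(W_1(\widehat\Gamma,\widehat\mu\otimes\widehat\nu)>\eta\right)\leq e^{-c(\eta)N}.
\end{equation}
Indeed, the number of pairs in each cell of a fixed fine grid is hypergeometric. It deviates from its mean by more than $N\tau$ with probability at most $2e^{-2N\tau^2}$ (Hoeffding, 1963).

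\paragraph{Leaving $\mathcal A$ is unlikely.} Consider paths of a fixed length along which $\widehat P\to P^0$ and $W_1(\widehat\Gamma,\widehat\mu\otimes\nu)\to0$ at every step. By compactness and the closed graph of $\mathcal S$, their limit points are paths of $\mathcal T$. So, when these discrepancies are small enough, every path of length $n$ that starts in $\mathcal A$ ends in $\mathcal A$. By (\ref{eq_hoef}), for $\mathcal O$ small there is a $c>0$ such that, from any state in $\mathcal A$, the chain is outside $\mathcal A$ after $n$ steps with probability at most $e^{-3cN}$. We fix this $c$. It remains valid if $\mathcal O$ is made smaller.

\paragraph{Entering $\mathcal A$ is more likely.} For $0<t<.01$, let $\Gamma_t$ be the following distribution of $(X,\varepsilon)$. We have $X\sim\mu^0$, and given $X=\pm50$ the probabilities in (\ref{eq_example}) are changed to:
$$.01\pm t,\quad.33,\quad.32\mp2t,\quad.33,\quad.01\pm t.$$
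Its marginals are $\mu^0$ and $\nu$. Within each block, the comonotone coupling moves mass $t$ across each of the four gaps, symmetrically about the center. So $\mathcal S(\Gamma_t,P^0)=\{\mu_{t,t}\}$, and $(t,t)$ is in the invariant region. Fix $t$ so small that the mutual information of $\Gamma_t$ is below $c/2$. Then fix $q$ such that $\mathcal T^{qn-1}(\mu_{t,t})$ lies in the interior of $\mathcal A$.

Suppose that $\widehat\mu$ is within $r$ of $F_{X_1}$. Classify pseudo-observations and errors by the nearest support points of $\mu^0$ and $\nu$. A permutation $\sigma$ then produces a $2\times5$ table of counts, with margins close to $N\mu^0$ and $N\nu$. By Stirling's formula, a given table with these margins has probability $\exp(-NI+O(\log N))$, where $I$ is its mutual information.

All ten cells of $\Gamma_t$ have positive mass. So, for $r$ and $\mathcal O$ small and $N$ large, there is such a table whose frequencies are as close to $\Gamma_t$ as we wish. It has probability at least $e^{-cN}$. When it occurs, $\widehat\Gamma$ is close to $\Gamma_t$, and the next state is close to $\mu_{t,t}$. By (\ref{eq_hoef}) and the closed graph argument above, the chain is then in $\mathcal A$ after $qn-1$ further steps with probability at least $1/2$.

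\paragraph{Stationarity.} We conclude by comparing the two probabilities, as in the theory of small random perturbations (Freidlin and Wentzell, 1984). Let $\mathcal B$ be the set of states whose empirical distribution is within $r$ of $F_{X_1}$. It is disjoint from $\mathcal A$ for $r$ and $\mathcal O$ small. Under a stationary distribution $\Pi$, the probability of being outside $\mathcal A$ at time $0$ and inside at time $qn$ equals the probability of the reverse event. Hence:
$$\tfrac12\,e^{-cN}\,\Pi(\mathcal B)\leq q\,e^{-3cN}.$$
So $\Pi(\mathcal B)\leq e^{-cN}$ for large $N$. This proves Theorem \ref{th_mal}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., and S. Bonhomme (2023): ``Recovering Latent Variables by Matching,'' \textit{Journal of the American Statistical Association}, 118. First version arXiv:1912.13081, December 2019.

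Arjovsky, M., and L. Bottou (2017): ``Towards Principled Methods for Training Generative Adversarial Networks,'' \textit{ICLR}.

Balabdaoui, F., C. R. Doss, and C. Durot (2021): ``Unlinked Monotone Regression,'' \textit{Journal of Machine Learning Research}, 22.

Blake, A., and A. Zisserman (1987): \textit{Visual Reconstruction}. MIT Press.

Bobkov, S., and M. Ledoux (1997): ``Poincar\'e's Inequalities and Talagrand's Concentration Phenomenon for the Exponential Distribution,'' \textit{Probability Theory and Related Fields}, 107.

Bonhomme, S., and J.-M. Robin (2010): ``Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics,'' \textit{Review of Economic Studies}, 77.

Chen, H.-B., and J. Niles-Weed (2022): ``Asymptotics of Smoothed Wasserstein Distances,'' \textit{Potential Analysis}, 56.

Fan, Z., Y. Sun, T. Wang, and Y. Wu (2023): ``Likelihood Landscape and Maximum Likelihood Estimation for the Discrete Orbit Recovery Model,'' \textit{Communications on Pure and Applied Mathematics}, 76.

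Fatkhullin, I., N. He, and Y. Hu (2023): ``Stochastic Optimization under Hidden Convexity,'' arXiv preprint.

Fournier, N., and A. Guillin (2015): ``On the Rate of Convergence in Wasserstein Distance of the Empirical Measure,'' \textit{Probability Theory and Related Fields}, 162.

Freidlin, M. I., and A. D. Wentzell (1984): \textit{Random Perturbations of Dynamical Systems}. Springer.

Goldfeld, Z., and K. Greenewald (2020): ``Gaussian-Smoothed Optimal Transport: Metric Structure and Statistical Efficiency,'' \textit{AISTATS}.

Hanke, M., A. Neubauer, and O. Scherzer (1995): ``A Convergence Analysis of the Landweber Iteration for Nonlinear Ill-Posed Problems,'' \textit{Numerische Mathematik}, 72.

Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \textit{Journal of the American Statistical Association}, 58.

Katsevich, A., and A. S. Bandeira (2023): ``Likelihood Maximization and Moment Matching in Low SNR Gaussian Mixture Models,'' \textit{Communications on Pure and Applied Mathematics}, 76.

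Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \textit{Pacific Journal of Mathematics}, 20.

Li, T., and Q. Vuong (1998): ``Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators,'' \textit{Journal of Multivariate Analysis}, 65.

Mallows, C. (2007): ``Deconvolution by Simulation,'' \textit{IMS Lecture Notes--Monograph Series}, 54, 1--11.

Peyre, R. (2018): ``Comparison between $W_2$ Distance and $\dot H^{-1}$ Norm, and Localization of Wasserstein Distance,'' \textit{ESAIM: Control, Optimisation and Calculus of Variations}, 24.

Rigollet, P., and J. Weed (2019): ``Uncoupled Isotonic Regression via Minimum Wasserstein Deconvolution,'' \textit{Information and Inference}, 8.

Sz\'ekely, G. J., and C. R. Rao (2000): ``Identifiability of Distributions of Independent Random Variables by Linear Combinations and Moments,'' \textit{Sankhy\=a, Series A}, 62.

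Vashistha, R., A. Sarkar, and A. Farahi (2026): ``Nonparametric Deconvolution and Denoising using Simulation Based Inference,'' arXiv:2606.21907.

Wu, Y., and P. Yang (2020): ``Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments,'' \textit{Annals of Statistics}, 48.

}

\end{document}
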